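# Lifted facets of one nonlinear row: exponential lower bounds for exact derivations by disjunctive and multi-row cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a facet obtained by sequence-independent lifting can be exponentially hard to derive exactly with the cuts of linear mixed-integer programming. For each fixed $k$, we construct a knapsack row with $n$ binary variables, one squared continuous variable and polynomially bounded weights. One of its facets is lifted from a seed with $O(\log n)$ variables, yet requires $2^{\Omega(n)}$ steps of branch-and-cut with variable branching, $k$-term disjunctive cuts and $k$-row cuts. With quasi-polynomial weights, $k$ can be any polynomial in $n$, and the bound is $2^{n/\mathrm{polylog}\,n}$. For $k$-term cuts with $k$ fixed, an exponential bound also holds for a facet of a bilinear knapsack set. We then prove a product theorem that allows arbitrary branching on the integer variables. For each fixed $k$, it gives a general-integer row such that the sum of $M$ copies of one of its facets requires $2^{\Omega(M)}$ leaves, however many $k$-term and $k$-row cuts are added. All bounds concern derivations in the original variables.

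**Keywords** Nonlinear mixed-integer programming · Sequence-independent lifting · Disjunctive cuts · Multi-row cuts · Branch-and-cut · Lower bounds

**Mathematics Subject Classification** 90C11 · 90C57 · 90C60

## 1 Introduction

Disjunction [1] and lifting [21,25] are two of the main sources of cutting planes. It is therefore natural to ask whether the first can do the work of the second. Richard and Tawarmalani [24] raised this question when they extended lifting to nonlinear programs. They lifted cover inequalities for bilinear knapsack sets, and proved that some of the resulting facets are not rank-one split cuts of a tight linearization. They also proved that one round of aggregating the linear constraints and tightening the aggregate does not produce these facets. Their results leave open whether a few more rounds, or cuts that use several rows at once, recover everything that is gained by lifting a nonlinear row.

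Two lines of research bear on this question. The first shows that some mixed-integer inequalities have infinite rank with respect to split cuts and their generalizations [3,8,11,12,23]. These examples use general-integer variables and several constraints. With binary variables the rank is finite, and it can be linear [10]. The second line bounds the size of proofs. Superpolynomial bounds for split cuts [9] and for general branching [14,17] were proved for systems with many rows. The classical bounds for a single knapsack row [7,20] allow only particular pure-integer cuts, and the product constructions in [2,6] bound trees that branch on variables.

In this paper, we show that repeating disjunctive and multi-row cuts is not an efficient substitute for lifting one nonlinear row. We consider sets of the form

$$K=\Big\{(x,y)\in\{0,1\}^n\times[0,1]\ \Big|\ \sum_{j=1}^n a_jx_j+a_0y^2\le d\Big\}.\tag{1}$$

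Let $\Lambda=(2\log_2k)^C$ for an absolute constant $C$, and let $n\ge\Lambda^2$. We construct such a set, with weights at most $n^\Lambda$, and a facet that is lifted in a sequence-independent manner from a seed with at most $\Lambda\log_2n$ binary variables. Every exact derivation of this facet by variable branching, $k$-term disjunctive cuts and $k$-row cuts has at least $2^{n/\Lambda}$ nodes. The rank and the coefficients of the cuts are unrestricted. For $k=n$, the admissible cuts include every inequality that is valid for a corner relaxation of a full simplex tableau.

General disjunctions handle this row with a tree of size at most $n^{\Lambda}$. We therefore prove a second result, for general-integer variables and fixed $k$, in which branching on the integer variables is arbitrary and cuts are not counted. It shows that a facial obstruction to finite derivability, such as the one in the example of Cook, Kannan and Schrijver [8], forces exponentially many leaves when the set is replicated.

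In Sect. 2, we define derivations and give a certificate that they must be long. In Sect. 3, we construct knapsack rows that carry this certificate and derive their hard facets by lifting. In Sect. 4, we prove the product theorem. We conclude in Sect. 5.

## 2 A facial perspective on derivations

We write points as $(x,y)\in\mathbb R^n\times\mathbb R^m$, where $x$ collects the integer variables and $m\ge1$. For a convex set $Q$, we denote by $\mathbb Z(Q)$ the set of integer points in $\mathrm{proj}_x(Q)$. A *disjunction* for $Q$ is a finite family of convex sets $T_i\subseteq\mathbb R^n$, called terms, that covers $\mathbb Z(Q)$.

**Definition 1** Let $g$ be an affine function. The inequality $g\ge0$ is a *$k$-term cut* for $Q$ if it holds on each set $Q\cap(T_i\times\mathbb R^m)$, for some disjunction with at most $k$ terms.

It is a *$k$-row cut* for $Q$ if there are affine functions $g_1,\dots,g_p$, nonnegative on $Q$, and identities

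$$Ax+\sum_{j}r^jg_j(x,y)\equiv r^0,\qquad g(x,y)\equiv\langle\pi,x\rangle+\sum_j\psi_jg_j(x,y)-\pi_0,$$

with $r^0,\dots,r^p\in\mathbb R^k$, such that

$$\langle\pi,x\rangle+\langle\psi,z\rangle\ge\pi_0\quad\text{whenever}\quad x\in\mathbb Z(Q),\ z\in\mathbb R^p_+,\ Ax+\sum_jr^jz_j=r^0.\tag{2}$$

These families are large. Every valid inequality that involves only $x$ is a 1-term cut. Split cuts are 2-term cuts, and $t$-branch split cuts are $2^t$-term cuts. The functions $g_j$ play the role of slack variables. Hence intersection cuts and Gomory–Johnson cuts [18] from $k$ tableau rows are $k$-row cuts, and inequalities valid for a corner relaxation are $n$-row cuts. For the set (1), aggregation-tightening [24] with $k$ aggregated rows yields $(k+1)$-row cuts, as is seen by including $y$ and $1-y$ among the slacks.

**Definition 2** A *derivation* of $\ell\le0$ from a convex set $Q_0$ is a finite rooted tree of convex sets, with root $Q_0$, in which the affine function $\ell$ is nonpositive on every leaf. An inner node $Q$ either has one child $Q\cap\{g\ge0\}$, where $g\ge0$ is a cut for $Q$, or has the children $Q\cap(T_i\times\mathbb R^m)$ of a disjunction. For binary variables, *variable branching* uses only the disjunctions $\{x_j=0\},\{x_j=1\}$.

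Cuts never remove a point whose $x$-part is integer. Further, a cut for $Q$ is a cut of the same kind for every convex subset of $Q$. It remains so when an integer variable is fixed, or when a continuous variable is replaced by an affine function of $x$. In particular, the cuts on the path to a leaf can be applied, in order, to any convex subset of $Q_0$ that lies in all branching terms of that path.

We follow a derivation through the points at which $\ell$ vanishes. Let $X\subseteq\mathbb Z^n$ be finite and assume that

(A) for each $x\in X$, the set $Q$ contains a point $(x,y)$ with $\ell=0$ and, if $m=1$, also one with $\ell<0$.

Cuts preserve (A). We say that $Q$ *settles* $Y\subseteq X$ if $\ell\le0$ on $Q\cap(\mathrm{conv}(Y)\times\mathbb R^m)$. The next lemma is the concavity argument of [8] and [3, Theorem 4.1]. Partitions of the tight points were used to bound rank in [13].

**Lemma 3** *Assume (A), and that $Q$ does not settle $Y$. Then $Q$ contains a point with $\ell>0$ over each point in the relative interior of $\mathrm{conv}(Y)$. Consequently, each subset of $Y$ that $Q$ settles lies in a proper face of $\mathrm{conv}(Y)$.*

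*Proof* Take $(x,y)\in Q$ with $x\in\mathrm{conv}(Y)$ and $\ell(x,y)>0$. A relative interior point is a convex combination, with positive weight on $x$, of $x$ and some $x'\in\mathrm{conv}(Y)$. By (A) and convexity, $Q$ has a point over $x'$ with $\ell=0$. Combining the two points proves the first claim. For the second, apply the first to the barycenter of the subset. □

By a *$k$-cut* we mean a $k$-term cut or, when $m=1$, a $(k-1)$-row cut.

**Lemma 4** *Assume (A), and let $g\ge0$ be a $k$-cut for $Q$. If $Q\cap\{g\ge0\}$ settles $Y$, then $Y$ is a union of at most $k$ sets that $Q$ settles.*

*Proof* For a $k$-term cut, take the sets $Y\cap T_i$. The cut removes no point of $Q$ that lies over their convex hulls.

Now let $m=1$ and consider a $(k-1)$-row cut. We may assume that $Q$ does not settle $Y$ and that $\ell$ is increasing in $y$. Let $y(x)$ be the affine function with $\ell(x,y(x))=0$. We may also assume that every $g_j$ depends on $y$, since the other slacks can be absorbed in $A$, $r^0$, $\pi$ and $\pi_0$.

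Let $\bar x$ be the barycenter of $Y$. By Lemma 3, the points $(\bar x,y(\bar x)+\varepsilon)$ belong to $Q$ for small $\varepsilon>0$, and they must violate the cut. Since $g(x,y(x))\ge0$ on $Y$, it follows that $g$ has a negative coefficient on $y$ and that $g(x,y(x))=0$ for all $x\in Y$.

By (2), for each $x\in Y$ the vector with entries $z_j=g_j(x,y(x))$ therefore minimizes $\langle\psi,z\rangle$ subject to $z\ge0$ and $\sum_jr^jz_j=r^0-Ax$. Complementary slackness gives $\theta(x)\in\mathbb R^{k-1}$ such that

$$\langle\theta(x),r^j\rangle=\psi_j\quad\text{whenever}\quad g_j(x,y(x))>0.$$

No vector $\theta$ satisfies $\langle\theta,r^j\rangle=\psi_j$ for all $j$, because $g$ would then be independent of $y$. Hence some $k$ or fewer of these equations are inconsistent. Each $x\in Y$ satisfies $g_j(x,y(x))=0$ for one of the corresponding indices $j$. By (A), such a $g_j$ has a negative coefficient on $y$. The inequality $g_j\ge0$ then shows that $Q$ settles $\{x\in Y\mid g_j(x,y(x))=0\}$. □

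We call a finite set $V$ *$k$-irreducible* if it is not contained in a union of $k$ proper faces of $\mathrm{conv}(V)$. The following notion plays the role of the non-inclusion certificate of [24], for any number of rounds.

**Definition 5** Let $R\subseteq\mathbb R^q\times\mathbb R^m$ be convex. A finite set $V\subseteq\mathbb Z^q$ is a *$k$-certificate* for $(R,\ell)$ if (A) holds for $R$ and $V$, the set $R$ does not settle $V$, and $V$ is $k$-irreducible.

**Proposition 6** *If $(R,\ell)$ has a $k$-certificate $V$, then no finite sequence of $k$-cuts derives $\ell\le0$ from $R$.*

*Proof* Consider the first cut after which $V$ is settled. By Lemmas 3 and 4, $V$ is covered by $k$ proper faces, a contradiction. □

*Example 7* Let $R=\{(s,y)\mid y\le s_1,\ y\le s_2,\ s_1+s_2+y\le2\}$ and $\ell=y$, as in [8]. The six integer points of the triangle with vertices $(0,0)$, $(2,0)$ and $(0,2)$ form a 2-certificate, since no proper face contains two edge midpoints. □

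With binary variables, finite derivations always exist. We next show that they are long when each integer variable of $R$ counts a large group of binary variables. Partition $\{1,\dots,n\}$ into groups $G_1,\dots,G_q$, and let $s_i(x)=\sum_{j\in G_i}x_j$. The greedy restriction in the proof is borrowed from lower bounds for resolution [4].

**Theorem 8** *Let $R$ be a polytope in whose description $\nu$ inequalities involve $y$, and let $V$ be a $k$-certificate for $(R,\ell)$. Assume that a positive integer $w$ satisfies $4w\le b_i\le|G_i|-4w$ for all $b\in V$ and all $i$. Consider a derivation of $\ell(s(x),y)\le0$ from*

$$\{(x,y)\in[0,1]^n\times\mathbb R^m\mid(s(x),y)\in R\}$$

*that uses variable branching and $k$-cuts. Its number $\tau$ of nodes satisfies*

$$|V|\,(\tau+\nu)^m\ge e^{w^2/(2n)}.\tag{3}$$

*Proof* Assume that (3) fails. Then $\tau<2^w$, so the subcube of some leaf fixes fewer than $w$ variables. We call the other variables free. Let $Q_0$ be the initial relaxation restricted to this subcube, and let $Q_0\supseteq\dots\supseteq Q_p$, with $p<\tau$, be obtained by adding the cuts on the path to the leaf. Let $X$ be the set of binary points of the subcube with $s(x)\in V$. Then (A) holds, and $Q_p$ settles $X$.

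First, we describe the settled sets. For $x\in\mathrm{conv}(X)$, the maximum of $\ell$ over the fiber of $Q_i$ is the value of a feasible and bounded linear program in $y$. By duality, it is the minimum of finitely many affine functions $f(x)$, one for each basic feasible dual solution. These functions are nonnegative on $X$, and $Q_i$ settles the zero set of each of them in $X$. If $Q_i$ settles a nonempty set $Y$, then one of them vanishes at the barycenter of $Y$, and hence on $Y$. A basic solution is determined by its support, which consists of at most $m$ inequalities involving $y$. Therefore, the family $\mathcal F$ of the functions that arise for $Q_0,\dots,Q_p$ has at most $(\nu+p+1)^m\le(\tau+\nu)^m$ members.

Second, we eliminate most of these functions. Call $f\in\mathcal F$ *narrow* if, apart from fewer than $2w$ exceptions in total, the coefficients of the free variables are constant on each group. Let $f$ not be narrow and let $b\in V$. The zeros of $f$ in $\{x\in X\mid s(x)=b\}$ minimize $f$ over this set. Each group has a threshold such that every minimizer sets the free variables with smaller coefficients to 1, and those with larger coefficients to 0. Hence these zeros lie in a subcube that fixes at least $2w$ free variables.

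We obtain at most $|V||\mathcal F|$ such subcubes. We now fix $w$ free variables, one at a time. At each step, every subcube that is consistent with the earlier choices prescribes the values of at least $w$ variables not yet fixed. Some choice of a variable and a value therefore excludes a fraction at least $w/(2n)$ of these subcubes. Since (3) fails, none remains after $w$ steps. Let $X'\subseteq X$ be the set defined by these choices. Only narrow functions of $\mathcal F$ have zeros in $X'$.

Finally, define a *box* to be a subset of $X'$ obtained by fixing fewer than $2w$ further variables. A box fixes fewer than $4w$ variables in total, so $s$ maps it onto $V$. It follows that $Q_0$ settles no box, whereas $Q_p$ settles the box $X'$. Let $i$ be the first index for which $Q_i$ settles some box $Y$. By Lemma 4, $Y$ is covered by the zero sets of at most $k$ functions of $\mathcal F$, where each zero set meets $Y$ and is settled by $Q_{i-1}$. Each of these functions is narrow, so on $X$ it has the form

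$$f(x)=f_0(s(x))+\sum_{j\in E}\theta_j|x_j-\xi_j|,$$

where $f_0$ is affine, $E$ consists of fewer than $2w$ free variables, $\theta_j>0$ and $\xi_j\in\{0,1\}$. Every $b\in V$ equals $s(x)$ for some $x\in X$ that agrees with $\xi$ on $E$. Hence $f_0\ge0$ on $V$. If $f_0$ vanished on all of $V$, then the zero set of $f$ in $X'$ would be a box settled by $Q_{i-1}$. Thus $f_0$ defines a proper face of $\mathrm{conv}(V)$. These faces cover $s(Y)=V$, which contradicts irreducibility. □

## 3 Application to nonlinear knapsack sets

In Sect. 3.1, we construct a general-integer knapsack row that has a certificate. In Sect. 3.2, we pass to binary variables by lifting. Throughout, $k\ge2$, $h=\lceil\log_2k\rceil+3$ and $\kappa=2^h$. The constants in $h^{O(1)}$ and $O(h)$ are absolute.

### 3.1 A knapsack row with a certificate

We need an integer program whose solutions map onto many points of a parabola, while no proper face contains many of them. Binary multiplication gives the parabola, but each bit yields two faces that cover all solutions. We remove these faces by replacing each bit with a block of variables from which it can be read only approximately.

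**Lemma 9** *There is a system of $h^{O(1)}$ linear inequalities in $h^{O(1)}$ variables, with integer data of absolute value $h^{O(1)}$, whose set $Z$ of integer solutions has all coordinates in $[-h-3,h+3]$. There are also linear forms $u$ and $v$, with integer coefficients in $[0,4^h]$, such that*

(i) *$u(Z)=\{1,\dots,\kappa-1\}$ and $v=u^2$ on $Z$;*

(ii) *$Z$ is $(k+1)$-irreducible.*

*Proof* We start with integer variables $\xi_i$ and $\xi_{ij}$, for $0\le i,j<h$, subject to

$$0\le\xi_i\le1,\qquad\sum_i\xi_i\ge1,\qquad\max\{0,\xi_i+\xi_j-1\}\le\xi_{ij}\le\min\{\xi_i,\xi_j\}.$$

We add carries $-1\le c_l,c'_l\le1$ for $1\le l\le2h-2$, and digits

$$u_l=\xi_l+2c_{l+1}-c_l,\qquad v_l=\sum_{i+j=l}\xi_{ij}+2c'_{l+1}-c'_l\qquad(0\le l\le2h-2).$$

Symbols whose indices are out of range stand for zero. Let $u=\sum_l2^lu_l$ and $v=\sum_l2^lv_l$. The carries cancel, so (i) holds for this system. We call all variables other than the digits hidden, and we write each equation as two inequalities. In each inequality, the absolute values of the coefficients of the hidden variables sum to at most $h+3$.

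Let $\mu=2h+7$. Replace each hidden variable by the average of a new block $z\in\mathbb Z^\mu$ that satisfies

$$z_{i_1}+z_{i_2}-z_{i_3}-z_{i_4}\le1\quad\text{for all distinct }i_1,i_2,i_3,i_4.$$

Increase the right-hand side of each of the earlier inequalities by $1/2$, and clear denominators. Let $Z$ be the set of integer solutions.

Comparing the two largest entries of a block with the two smallest shows that the feasible blocks are exactly the vectors $\xi\mathbf 1+o$, where $\xi\in\mathbb Z$ and $o$ is zero or a signed unit vector. The average of such a block is within $1/\mu$ of $\xi$, and $(h+3)/\mu<1/2$. Therefore, the relaxed inequalities hold if and only if the digits and the integers $\xi$ solve the original system. This proves (i) and the size bounds.

For $1\le j<\kappa$, let $p^j\in Z$ be the solution with $u=j$ in which all carries and all vectors $o$ are zero. From $p^j$ we can move within $Z$, in both directions, along any unit vector of a block. We can also change one carry by $\pm1$, together with the two digits in which it appears. These moves span the subspace $\{u=v=0\}$. Hence an affine function that is nonnegative on $Z$ and vanishes at some $p^j$ is an affine function of $(u,v)$. By (i), it is identically zero if it vanishes at three of the points $p^j$. So a proper face contains at most two of these points. Since $\kappa-1>2(k+1)$, (ii) follows. □

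We next encode $Z$ by one equation, using the classical aggregation of equations [5]. Add to the system the lower bound $-h-3$ on every variable. Then add a redundant bound $D=h^{O(1)}$ on the sum of all slacks. Let $\sigma\in\mathbb Z^q$, with $q=h^{O(1)}$, be the resulting vector of slacks. The slacks of the lower bounds determine the variables. Hence $Z$ is affinely equivalent to a set

$$\{\sigma\in\mathbb Z^q_+\mid\langle\mathbf 1,\sigma\rangle=D,\ E\sigma=0\},\tag{4}$$

where the integer matrix $E$ has fewer than $q$ rows $E_l$, with entries of absolute value $h^{O(1)}$. Here the first equation was used to make the others homogeneous. We regard $u$ and $v$ as affine functions of $\sigma$.

Let $\omega'=\sum_l(2D\max_{ij}|E_{ij}|+1)^lE_l$, $H=(D+2)(\|\omega'\|_\infty+1)$ and $\omega=H\mathbf 1+\omega'$. Then $H/2\le\omega_i\le2H$ and $H\le2^{h^{O(1)}}$. For $\sigma\in\mathbb Z^q_+$, the equation $\langle\omega,\sigma\rangle=HD$ first forces $\langle\mathbf 1,\sigma\rangle=D$. It then gives $\langle\omega',\sigma\rangle=0$, and so $E\sigma=0$. Thus this single equation describes (4).

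Theorem 8 needs solutions that are far from the bounds. To obtain them, we divide each item into a prime number of equal pieces. By Chebyshev's estimates, there is $N_0=h^{O(1)}$ such that, for each integer $N\ge N_0$, the interval $(N,2N]$ contains distinct primes $N_1,\dots,N_q$ that do not divide $\prod_i\omega_i$. Define

$$\Delta=\prod_iN_i,\qquad\sigma_i(s)=\frac{s_i-N}{N_i},\qquad e(s)=\langle\omega,\sigma(s)\rangle-HD,$$

and let $V=\{s\in\mathbb Z^q_+\mid e(s)=0\}$.

For $s\in V$, reducing $\Delta e(s)=0$ modulo $N_i$ shows that $\sigma_i(s)$ is an integer. It is nonnegative because $\sigma_i(s)>-1$. Therefore, $\sigma(\cdot)$ maps $V$ bijectively onto (4). In particular, $V$ is $(k+1)$-irreducible and

$$N\le b_i\le(2D+1)N\qquad\text{for all }b\in V.\tag{5}$$

For $s\ge0$, the positive terms $\omega_i(\sigma_i(s)+1)$ sum to at most $e(s)+HD+2qH$. Hence

$$0<\sigma_i(s)+1\le\max\{e(s),0\}+2D+4q.\tag{6}$$

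Writing $u(s)$ and $v(s)$ for the values at $\sigma(s)$, we obtain an integer $G$, with $4^h\le G\le2^{O(h)}$, such that $|u(s)|,|v(s)|\le G(1+|e(s)|)$. Let $W=\Delta(2G+\kappa)$. Since $\Delta e(s)$ is an integer at integer points,

$$W|e(s)|\ge\max\{|u(s)|,|v(s)|\}+\kappa\qquad\text{for all }s\in\mathbb Z^q_+\setminus V.\tag{7}$$

We consider two choices for the continuous variables $y\in[0,1]^m$:

(Q) $m=1$, $\rho(y)=\kappa^2y^2$ and $\lambda(y)=\kappa y$;

(L) $m=\kappa$, $\rho(y)=\sum_i(2i-1)y_i$ and $\lambda(y)=\sum_iy_i$.

In both cases, $0\le\lambda(y)\le\kappa$ and $\lambda(y)^2\le\rho(y)$. Moreover, for each $j\in\{0,\dots,\kappa\}$ there is a point $y^j$ with $\lambda(y^j)=j$ and $\rho(y^j)=j^2$. Our row is $We(s)-v(s)+\rho(y)\le0$. After multiplication by $\Delta$, it reads

$$\sum_{i=1}^q\bar a_is_i+\Delta\rho(y)\le d.\tag{8}$$

The data are integers of size at most $2^{h^{O(1)}}\Delta^2$. The weights $\bar a_i$ are positive because $W>4^h$, and $d>0$ because $(b,0)$ is feasible for $b\in V$.

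Let $S$ be the set of solutions of (8) in $\mathbb Z^q_+\times[0,1]^m$. In case (L), let $R$ be its continuous relaxation. In case (Q), let $R$ be the subset of the continuous relaxation obtained by replacing $\rho$ with its piecewise linear interpolation at $y^0,\dots,y^\kappa$. In both cases, $R$ is a polytope with at most $2\kappa+1$ inequalities that involve $y$.

**Proposition 10** *The polytope $\mathrm{conv}(S)$ has a facet-defining inequality*

$$\ell(s,y)=\langle c,s\rangle+\langle\beta,y\rangle-\delta\le0$$

*such that $V$ is a $(k+1)$-certificate for $(R,\ell)$. Moreover, $c_i=\phi(\bar a_i)$ for all $i$, where*

$$\phi(\zeta)=\max\{\langle c,s\rangle\mid s\in\mathbb Z^q_+,\ \langle\bar a,s\rangle\le\zeta\}$$

*is superadditive on $\mathbb R_+$.*

*Proof* We first show that $\ell_0(s,y)=We(s)-u(s)+\lambda(y)$ is nonpositive on $S$. If $e(s)>0$, then (7) shows that $s$ is infeasible. If $e(s)<0$, then (7) gives $\ell_0\le\lambda(y)-\kappa\le0$. If $e(s)=0$, then $\lambda(y)^2\le\rho(y)\le v(s)=u(s)^2$, and again $\ell_0\le0$.

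For $b\in V$, the point $(b,y^{u(b)})$ belongs to $S\cap R$ and satisfies $\ell_0=0$. Let $\bar s$ be the midpoint of two points of $V$ with $u=1$ and $u=3$, and let $\bar y=\frac45y^2+\frac15y^3$. Then $e(\bar s)=0$, $u(\bar s)=2$ and $v(\bar s)=5$. Hence $(\bar s,\bar y)\in R$ and $\ell_0(\bar s,\bar y)=1/5$.

The set $S$ is a finite union of polytopes. Its hull is full-dimensional, since it contains the origin and a positive multiple of each unit vector. Thus $\ell_0$ is a positive combination of facet-defining functions, each of which vanishes at all points $(b,y^{u(b)})$. One of them, $\ell$, is positive at $(\bar s,\bar y)$. In case (Q), we have $\ell(\bar s,2/\kappa)=0$ and $\bar y>2/\kappa$, so $\beta>0$ and $\ell(b,0)<0$. Therefore $V$ is a $(k+1)$-certificate.

Clearly, $\phi$ is superadditive and $\phi(\bar a_i)\ge c_i$. For the reverse inequality, take a tight point $(b,y^{u(b)})$ and replace one unit of $b_i$ by any $s\in\mathbb Z^q_+$ with $\langle\bar a,s\rangle\le\bar a_i$. The new point belongs to $S$, so $\langle c,s\rangle\le c_i$. □

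### 3.2 Lifted facets without short derivations

Recall that the perturbation function $P(\zeta)$ of a seed inequality is its least slack over the restricted set when the capacity is reduced by $\zeta$. A binary variable of weight $a_j$ that is lifted first receives the coefficient $P(a_j)$. If these coefficients are valid simultaneously, then every order of lifting produces them, and the lifting is sequence-independent; see [24, Corollary 7].

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $\Lambda=(2\log_2k)^C$ and $n\ge\Lambda^2$. Then there are positive integers $a_0,\dots,a_n,d\le n^\Lambda$ for which the hull of the set $K$ in (1) has a facet-defining inequality such that:*

(i) *It is obtained by sequence-independent lifting from a facet of a restriction in which all but at most $\Lambda\log_2n$ binary variables are fixed at zero.*

(ii) *Every derivation of it from the continuous relaxation of $K$ by variable branching, $k$-term cuts and $k$-row cuts has at least $2^{n/\Lambda}$ nodes.*

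*Proof* We use case (Q), with

$$N=\Big\lfloor\frac{n}{8q(D+2q)}\Big\rfloor,\qquad L=4N(D+2q).$$

For a large enough $C$, the number $\Lambda$ exceeds each of the finitely many quantities $h^{O(1)}$ that we use. In particular, $N\ge N_0$ and the data of (8) are at most $n^\Lambda$. By (6), every point of $S$ satisfies $s_i\le L$.

Let $s_i^*$ be the largest value of $s_i$ among the points of $S$ with $\ell=0$. For each $i$ and each $l\ge0$ with $2^l\le s_i^*$, we introduce three binary *seed variables*, each of which represents $2^l$ units of $s_i$. There are at most $3q(1+\log_2L)\le\min\{n/2,\Lambda\log_2n\}$ of them. Since $qL\le n/2$, the remaining binary variables can be divided into groups $G_1,\dots,G_q$ of size at least $L$. Each variable in $G_i$ represents one unit of $s_i$. Substituting these representations in (8) defines $K$, with all weights of binary variables at most $d$. Substituting them in $\ell\le0$ gives a valid inequality for $K$.

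To prove (i), fix the variables of the groups at zero. Every tight point of $S$ can still be represented. Let $f$ be an affine function that vanishes at all tight points of the restriction, and take a tight point of $S$ with $s_i=s_i^*$. We can represent $s_i^*$ by the binary expansion of $s_i^*-2^l$ and one more variable of size $2^l$. This uses one or two of the three variables of that size. Exchanging them shows that all three have the same coefficient in $f$. For $l\ge1$, the additional variable can be replaced by two of size $2^{l-1}$, so this coefficient doubles when $l$ increases by one.

Hence $f$ is an affine function of $(s,y)$ that vanishes at all tight points of $S$, and it is a multiple of $\ell$. The hull of the restriction contains the origin and a positive multiple of each unit vector. The seed is therefore facet-defining.

Validity of $\ell\le0$ for $S$ gives $P\ge\phi$, and so $P(\bar a_i)\ge c_i$. For $b\in V$, the seed variables can represent $b$ with one unit of $b_i$ removed, which gives $P(\bar a_i)\le c_i$. Thus every variable of the groups has the coefficient that it would receive if it were lifted first. Each also contributes a tight point in which it is the only nonzero variable of the groups. The lifted inequality is therefore facet-defining, which proves (i).

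To prove (ii), fix the seed variables at zero and restrict the derivation to the points with $(s(x),y)\in R$. By (5), Theorem 8 applies, with $k+1$ in place of $k$ and $w=\lfloor N/4\rfloor$. Since $|V|\le(D+1)^q$, it gives

$$(D+1)^q(\tau+2\kappa+1)\ge e^{w^2/(2n)}\ge2^{n/h^{O(1)}}.$$

Both $(D+1)^q$ and $2\kappa+1$ are at most $2^{h^{O(1)}}\le2^{n/\Lambda}$. The right-hand side is at least $2^{3n/\Lambda}$ for a large enough $C$. Hence $\tau\ge2^{n/\Lambda}$. □

For fixed $k$, the restriction has only polynomially many binary points. Enumerating them derives the seed and evaluates all lifting coefficients. The exponential difficulty thus arises in the lifting step itself.

We now turn to the bilinear knapsack sets of [24],

$$\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n\ \Big|\ \sum_ja_jx_jy_j\le d\Big\}.\tag{9}$$

Their tight linearization consists of the bounds and the inequalities $\sum_{j\in J}a_j(x_j+y_j-1)\le d$ for all $J\subseteq\{1,\dots,n\}$.

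**Corollary 12** *For each fixed $k$ and all large $n$, there is a set (9), with positive integer data bounded by a polynomial in $n$, that has a facet with the following property. Every derivation of it from the tight linearization by variable branching and $k$-term cuts has $2^{\Omega(n)}$ nodes.*

*Proof* Carry out the construction of Theorem 11 in case (L), with $n-\kappa$ binary variables. This gives a linear knapsack set with $\kappa$ bounded continuous variables, and a facet of its hull. Since $m=\kappa$ is now a constant, (3) gives $\tau\ge2^{\Omega(n)}$.

Form (9) with the same $n$ weights. Fix $y_j=1$ for the binary items and $x_j=1$ for the continuous items. The corresponding face of the hull of (9) is the hull of the linear knapsack set, and the tight linearization restricts to its continuous relaxation. Some facet-defining inequality of the hull of (9) restricts to the hard facet of this face. Each of its derivations restricts to a derivation of that facet. □

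*Remark 13* Theorem 11 does not extend to arbitrary branching. The disjunction that enumerates the feasible values of the vector $s$ has at most $(L+1)^q$ terms, and the facet is valid on each of them. □

## 4 Arbitrary branching and strength of inequalities

In this section, we show that arbitrary branching also fails once a set with a certificate is replicated. The main step is to prove that every sufficiently dense subset of $V^M$ contains an irreducible set.

Let $V\subseteq\mathbb Z^r$ be finite, with $B=|V|\ge2$. After a coordinate projection that is injective on its affine hull, we may assume that $V$ is full-dimensional. Let $I$ be a finite index set and let $U$ be a rational space of linear forms on $(\mathbb R^r)^I$. For $J\subseteq I$, we denote by $U_J$ the subspace of forms that involve only the factors in $J$. For a positive integer $t$, we call $U$ *$t$-spread* if $|J|\ge t\dim U_J$ for all $J\subseteq I$. The following estimate uses the method of Halász [22]; see also [16].

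**Lemma 14** *If $U$ is $t$-spread and each form in $U$ is constant on $Z\subseteq V^I$, then*

$$|Z|\le(B/\sqrt t)^{\dim U}B^{|I|}.$$

*Proof* We may assume that $j=\dim U\ge1$. Let the rows of an integer matrix $(A_i)_{i\in I}$ form a basis of $U$, and choose linearly independent differences $v^1,\dots,v^r$ of points of $V$. Consider the family $E$ of the $r|I|$ vectors $A_iv^l\in\mathbb Z^j$.

By Edmonds' theorem [15], $E$ contains $t$ disjoint bases of $\mathbb R^j$ if $|E\setminus F|\ge t(j-\mathrm{rank}\,F)$ for all $F\subseteq E$. Given $F$, let $J$ be the set of factors that have a vector outside $F$. The vectors orthogonal to $F$ yield forms in $U_J$. Hence

$$|E\setminus F|\ge|J|\ge t\dim U_J\ge t(j-\mathrm{rank}\,F),$$

and disjoint bases $E_1,\dots,E_t$ exist.

Write $\|\zeta\|$ for the distance from a real number $\zeta$ to $\mathbb Z$. Let $\chi(\theta)=B^{-1}\sum_{b\in V}e^{2\pi\mathrm i\langle\theta,b\rangle}$. Then

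$$|\chi(\theta)|^2=1-\frac2{B^2}\sum_{b,b'\in V}\sin^2\big(\pi\langle\theta,b-b'\rangle\big)\le\exp\Big(-\frac8{B^2}\sum_l\|\langle\theta,v^l\rangle\|^2\Big).$$

Fourier inversion and Hölder's inequality give

$$\frac{|Z|}{B^{|I|}}\le\int_{[0,1]^j}\prod_{i\in I}|\chi(A_i^{T}\theta)|\,d\theta\le\prod_{l=1}^t\Big(\int_{[0,1]^j}\prod_{a\in E_l}e^{-4t\|\langle\theta,a\rangle\|^2/B^2}\,d\theta\Big)^{1/t}.$$

A nonsingular integer matrix preserves the uniform measure on the torus. Each of the last integrals therefore equals $\big(\int_{-1/2}^{1/2}e^{-4t\zeta^2/B^2}d\zeta\big)^j\le(B/\sqrt t)^j$. □

The next proof combines this estimate with the idea of restoring density by fixing factors, which comes from communication complexity [19].

**Proposition 15** *Let $V$ be $k$-irreducible. There is $\eta>0$, depending only on $B$ and $k$, such that for every $M$, each $Y\subseteq V^M$ with $|Y|>e^{-\eta M}B^M$ contains a $k$-irreducible set whose projection on some factor is $V$.*

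*Proof* Let $\varepsilon=1/(4kB^k)$ and $t=(2B/\varepsilon)^2$, and define $\eta$ by $e^{2\eta t}=1+B^{-t}/2$. We consider triples $(I,Z,U)$ with the following properties:

- $I\subseteq\{1,\dots,M\}$;
- $Z\subseteq V^I$ is nonempty and extends to a subset of $Y$ by one fixed choice of the other factors;
- $U$ is a $t$-spread space of forms that are constant on $Z$.

Choose a triple that maximizes

$$\Psi=|Z|\,B^{-|I|}\,e^{\eta|I|}\,\varepsilon^{-\dim U}.$$

The triple $(\{1,\dots,M\},Y,\{0\})$ has $\Psi>1$, so $I\ne\emptyset$.

For $J\subseteq I$ and $b\in V^J$, let $p(b)$ be the fraction of the points of $Z$ that equal $b$ on $J$. If we fix these factors at $b$, then $U$ restricts to a space $U'$ of forms on the remaining factors, with $\dim U'_{J'}=\dim U_{J\cup J'}-\dim U_J$ for $J'\subseteq I\setminus J$. Whenever $U'$ is $t$-spread, maximality gives

$$p(b)\le B^{-|J|}\,e^{\eta|J|}\,\varepsilon^{-\dim U_J}.\tag{10}$$

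First, we claim that $U$ is $2t$-spread. Otherwise, choose $J$ to maximize $2t\dim U_J-|J|$, which is then positive. By this choice, $U'$ is $2t$-spread, so (10) holds. Let $j=\dim U_J\ge1$. By Lemma 14, the projection of $Z$ on $J$ has at most $(\varepsilon/2)^jB^{|J|}$ points. Summing (10) over these points gives the contradiction

$$1\le2^{-j}e^{\eta|J|}\le(e^{2\eta t}/2)^j<1.$$

Second, let $|J|\le t$. By the claim, $U_J=\{0\}$. Also, $U'$ is $t$-spread, because $\dim U'_{J'}=j\ge1$ implies $|J'|\ge2tj-t\ge tj$. Hence (10) gives $p(b)\le B^{-|J|}(1+B^{-t}/2)$ for all $b$. Since these fractions sum to one,

$$p(b)\ge\tfrac12B^{-|J|}\qquad\text{for all }b\in V^J,\ |J|\le t.\tag{11}$$

In particular, $Z$ projects onto $V$ in each factor of $I$.

Third, consider a proper face of $\mathrm{conv}(Z)$ that contains more than $\varepsilon|Z|$ points of $Z$. We call such a face large. It is the zero set of a rational affine function $f$ that is nonnegative and not constant on $Z$. Let $\bar U$ be spanned by $U$ and the linear part of $f$. Replacing $Z$ by its points in the face, and $U$ by $\bar U$, would increase $\Psi$. So $\bar U$ is not $t$-spread, and some $J$ satisfies

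$$2t\dim U_J\le|J|<t\dim\bar U_J\le t(\dim U_J+1).$$

It follows that $U_J=\{0\}$, $\bar U_J\ne\{0\}$ and $|J|<t$. Thus $f$ agrees on $Z$ with a nonconstant affine function of the factors in $J$. By (11), this function is nonnegative on all of $V^J$. Its zeros therefore minimize it in each factor separately. Hence the large face is contained in $\{z\mid z_i\in F\}$, for some $i\in J$ and some proper face $F$ of $\mathrm{conv}(V)$.

Finally, take any $k$ proper faces of $\mathrm{conv}(Z)$. The conditions $z_i\in F$ associated with the large ones involve a set $J$ of at most $k\le t$ factors. Since $V$ is $k$-irreducible, some $b\in V^J$ violates all these conditions. By (11), the large faces miss at least $\frac12B^{-k}|Z|=2k\varepsilon|Z|$ points. The other faces contain at most $k\varepsilon|Z|$ points. Therefore $Z$ is $k$-irreducible, and so is its extension in $Y$. □

**Theorem 16** *Let $R\subseteq\mathbb R^q\times\mathbb R^m$ be convex, and let $V$, with $|V|\ge2$, be a $k$-certificate for $(R,\ell)$. There is $\eta>0$ such that the following holds for all $M$. Consider a derivation of $\sum_{i=1}^M\ell(s^i,y^i)\le0$ from $R^M$ that branches on arbitrary disjunctions and uses any finite number of $k$-term cuts and, if $m=1$, of $(k-1)$-row cuts. Then the derivation has at least $e^{\eta M}$ leaves.*

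*Proof* Take $\eta$ from Proposition 15 and assume that there are fewer leaves. Each point of $V^M$ lies in all branching terms on the path to some leaf. Hence, for some leaf, these terms have more than $e^{-\eta M}|V|^M$ points of $V^M$ in common. Proposition 15 gives a $k$-irreducible set $Z$ of such points that projects onto $V$ in some factor $i$.

Restrict $R^M$ to the points that lie over $\mathrm{conv}(Z)$. If $m=1$, also impose $\ell(s^j,y^j)=0$ for $j\ne i$, and use these equations to eliminate all continuous variables except $y^i$. Condition (A) holds for this set and $Z$. The set does not settle $Z$: factor $i$ can be placed at a point with $\ell>0$, while the other factors are placed at convex combinations of points with $\ell=0$. Thus $Z$ is a $k$-certificate. The cuts on the path to the leaf restrict to $k$-cuts that derive the inequality, which contradicts Proposition 6. □

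For instance, $M$ copies of Example 7 require exponentially many leaves, even if every node may add arbitrarily many split cuts that combine all copies. For a single nonlinear row, we obtain the following result.

**Corollary 17** *For each fixed $k$, there is a set*

$$S=\{(s,y)\in\mathbb Z^q_+\times[0,1]\mid\langle\bar a,s\rangle+a_0y^2\le d\},$$

*with positive integer data, whose hull has a facet $\sum_i\phi(\bar a_i)s_i+\beta y\le\delta$, with $\phi$ superadditive, such that:*

(i) *No finite sequence of $k$-term and $k$-row cuts derives this facet from the continuous relaxation.*

(ii) *For $M$ copies of $S$, every derivation of the sum of the $M$ facets from the continuous relaxation, with these cuts and arbitrary branching, has $2^{\Omega(M)}$ leaves.*

*Proof* Use Proposition 10 in case (Q), and restrict the derivations to $R$ and $R^M$. Then apply Proposition 6 and Theorem 16, with $k+1$ in place of $k$. □

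## 5 Conclusion

We have shown that the advantage of nonlinear lifting observed in [24] for one round of cuts can persist over exponentially many steps. For a convex quadratic knapsack row, it does so against variable branching combined with disjunctive and multi-row cuts. For replicated general-integer rows and cuts with a fixed number of terms or rows, it also survives arbitrary branching. Both results come from one obstruction, namely that the tight integer points cannot be covered by few faces.

Our bounds concern exact derivations in the original variables, with disjunctions on the integer variables. They do not address derivations up to a positive tolerance, extended formulations, or branching on continuous variables. The hard facets are specially constructed, and the constants are large. We have not determined the length of the shortest derivations of the lifted cover inequalities of [24], which remains a natural question for future work.
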